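\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{parameter}[theorem]{Parameter Assumption}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\polylogk}{\mathrm{polylog}(k)}
\newcommand{\polyk}{\mathrm{poly}(k)}
\newcommand{\tO}{\tilde O}
\newcommand{\tOm}{\tilde\Omega}
\newcommand{\calA}{\mathcal A}
\newcommand{\calD}{\mathcal D}
\newcommand{\calE}{\mathcal E}
\newcommand{\calL}{\mathcal L}
\newcommand{\calP}{\mathcal P}
\newcommand{\calV}{\mathcal V}
\newcommand{\E}{\widehat{\mathbb E}}
\newcommand{\I}{\mathbb I}
\newcommand{\pr}{\mathsf p}

\title{Sharp Thresholds for Diverse Feature Learning\\ with Data Augmentation}
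\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Augmentations that erase part of an image can make a network learn features it would otherwise ignore. Li, Pan, Toh and Zhou (2025) studied this effect for a convolutional network on $k$-class multi-view data. Their analysis uses two features per class and more than $k^5$ samples, and it gives only a sufficient condition on the augmentation. We determine how much data and how much removal are needed. If augmentation sometimes makes all but one of the semantic features jointly weaker than a noisy feature, then $k^2\,\polylogk$ samples suffice for almost every class to learn all its features, for any constant number of features per class. Under a stronger explicit condition, every class does so. Both thresholds are sharp. With $k^2/\polylogk$ samples, or with removal that leaves semantic features stronger than noisy ones, there are distributions in the model on which almost every class learns at most one feature over any polynomial training horizon.
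\end{abstract}

\section{Introduction}
An object can usually be recognized from any one of several parts. A network that detects only one of them may fit its training set and still fail when that part is hidden. Random cropping, CutOut \citep{devries} and CutMix \citep{yun} counter this by hiding parts during training.

\citet{li} analyzed this effect, which they call \emph{partial semantic feature removal}, in the multi-view model of \citet{azl}. Each of $k$ classes has two semantic features of strength at least $1$. Features of other classes appear as noise, with strength at most $0.4$. With probability at least $1/\polylogk$, augmentation lowers one semantic feature to strength $C_1$. Their Theorem~4.3 asserts that if $C_1<0.4$, gradient descent learns both features of each class, whereas vanilla supervised learning (SL) learns one. Their Theorem~4.8 extends this to removal combined with feature mixing.

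These results leave the cost of diverse feature learning open. The proof takes more than $k^5$ samples and $\tOm(k^5/\eta)$ iterations at learning rate $\eta$. It does not tell us whether milder removal would also work, or what should be removed when a class has more than two features.

We answer these questions by accounting for the training error accumulated along the trajectory. Raising a feature from its initial scale takes $\tilde\Theta(k)$ units of accumulated error, so raising all features takes $\tilde\Theta(k^2)$. A training sample supplies only $\tO(1)$ units, on average, before the network memorizes it. If removal is too mild, one feature per class fits the data and the supply stops early. Our contributions are the following.

\begin{itemize}
\item We prove that $\tO(k^2)$ samples and $\tO(k^2/\eta)$ iterations suffice for diverse feature learning (Theorem~\ref{thm:up}). In the setting above, all but $o(k)$ classes learn both features whenever $C_1<0.4$, and all classes do when $C_1\le0.14$.
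\item The same theorem covers any constant number of features and removal combined with mixing. Its first part also allows polynomially small augmentation probabilities.
\item We prove matching negative results over every polynomial training horizon (Theorem~\ref{thm:low}). The sample size $k^2$ is optimal up to logarithmic factors, and the constant $0.4$ cannot be raised.
\end{itemize}
Some of our conclusions are weaker than those asserted by \citet{li} at their larger sample size. Section~\ref{sec:low} ends with an exact comparison and describes a gap in their argument. Our proofs do not use their results.

\section{Related Work}
\paragraph{Data Augmentation}
The closest work is \citet{li}, whose model of augmentation we adopt. \citet{fixmatch} analyze complete removal of a feature within FixMatch. For binary classification, \citet{shen}, \citet{zou} and \citet{oh} show that several augmentations help a network learn \emph{rare} features. In our setting features are frequent but redundant. \citet{chid} prove that Midpoint Mixup learns two redundant features per class, given sufficiently many samples. Recent work on thresholds concerns other problems, such as the size of an augmentation set for group invariance \citep{tahmasebi} and mask resampling in autoencoders \citep{medina}. We know of no earlier matching bounds on the sample size or the strength of partial feature removal.

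\paragraph{Feature Learning Analysis}
The ``view lottery'', in which initialization selects one feature per class, is due to \citet{azl}. So is the observation that a sample can be memorized through the noise on a weak copy of the selected feature. Our negative result builds on both ideas. We track noise with a signal--noise decomposition in the style of \citet{cao}. Our energy estimates adapt the Perceptron argument \citep{novikoff}, which \citet{brutzkus} and \citet{ji} applied to neural networks. We combine it with a change of variables of the kind used for diagonal linear networks \citep{woodworth}.

\section{Problem Setup}
We first describe the data and then the training procedure. Asymptotic notation refers to $k\to\infty$, and a tilde hides powers of $\log k$. ``With high probability'' means with probability $1-e^{-\Omega(\log^2k)}$. The symbol $\lambda$ denotes a sufficiently large power of $\log k$. It is chosen last, so hidden factors do not depend on it. Parameter Assumption~\ref{ass:par} is in force throughout.

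\subsection{Data Distribution}
Class $i\in[k]$ has a set $\calV_i$ of $L\ge2$ features, where $L$ is a constant. All $Lk$ features are orthonormal vectors in $\mathbb R^d$. The following is the model of \citet{azl}, with the feature strengths left free.

\begin{definition}[Patch distribution]\label{def:data}
A sample $(X,y)$, with $X=(x_p)_{p\in[P]}$, is generated as follows.

\noindent\textbf{(a)} The label $y$ is uniform on $[k]$. The sample contains the \emph{semantic} features $\calV_y$. It contains each other feature, called \emph{noisy}, independently with probability $s/k$.

\noindent\textbf{(b)} Each feature $v$ in the sample occupies its own set $\calP_v$ of $C_p$ patches, on which
\[
x_p=z_pv+\sum\nolimits_{v'}\alpha_{p,v'}v'+\xi_p,\qquad z_p\ge0,\quad \alpha_{p,v'}\in[0,\gamma],\quad \xi_p\sim\mathcal N(0,\nu^2\mathbf I/d).
\]
Its \emph{strength} $Z_v=\sum_{p\in\calP_v}z_p$ is at most a constant $\bar Z\ge1$. Absent features have $Z_v=0$.

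\noindent\textbf{(c)} The remaining \emph{background} patches have the same form, with $z_p=0$ and with $\gamma k$ in place of $\nu$.

\noindent The Gaussian noise is drawn independently, after everything else. The joint law of the positions and coefficients is arbitrary.
\end{definition}

We test on two patch distributions. In the multi-view distribution $\calD_m$, semantic strengths are at least $1$ and noisy strengths are at most $0.4$. In the single-view distribution $\calD_s$, one uniformly chosen semantic feature has strength at least $1$, the others have strength $O(\rho)$ with $\rho=k^{-0.1}$, and noisy strengths lie in $[\Omega(\Gamma),\Gamma]$ with $\Gamma=1/\polylogk$.

\subsection{Supervised Learning with Data Augmentation}
\paragraph{Neural Network}
The network has $m$ kernels per class, with outputs and class probabilities
\[
F_i(X)=\sum_{r\in[m]}\sum_{p\in[P]}\phi(\langle w_{i,r},x_p\rangle),\qquad \pr_i(X)=\frac{e^{F_i(X)}}{\sum_je^{F_j(X)}}.
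\]
Here $\phi$ is the smoothed ReLU of \citet{azl}: $\phi(0)=0$ and $\phi'(h)=\min\{1,([h]^+/\varrho)^{q-1}\}$, where $q\ge3$. Kernels are initialized independently from $\mathcal N(0,\sigma_0^2\mathbf I)$ with $\sigma_0^{q-2}=1/k$.

\paragraph{Data Augmentation}
As in the decomposition of the training set in \citet[Appendix~A.2]{li}, each sample is augmented once, at random, and augmentation changes the coefficients $z_p$. The augmented training set therefore consists of $N$ independent samples from a patch distribution $\calD_\calA$. We write $\E$ for the average over this set.

\paragraph{Supervised Learning}
We run $T$ steps of gradient descent with learning rate $\eta$ on $\calL=\E[-\log\pr_y]$. For $v\in\calV_i$, feature learning is measured by
\[
\Phi_v=\sum\nolimits_{r\in[m]}[\langle w_{i,r},v\rangle]^+,\qquad \Phi_i=\sum\nolimits_{v\in\calV_i}\Phi_v .
\]
The \emph{margin} of a sample is $F_y-\max_{j\ne y}F_j$.

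\section{Main Results}
Section~\ref{sec:up} gives conditions under which augmentation produces diverse features. Section~\ref{sec:low} shows that the conditions on sample size and removal strength cannot be relaxed.

\subsection{Diverse Feature Learning from $\tO(k^2)$ Samples}\label{sec:up}
\noindent\textbf{Assumptions.}
We ask that augmentation almost always preserve the label, and that it sometimes leave only one usable semantic feature.

\begin{assumption}\label{ass:up}
There are constants $\delta>0$, $\epsilon_0\in(0,\frac12]$, $0\le C<\beta\le1$ and $0<b\le3\beta$, and a number $\pi\in(0,1]$, for which $\calD_\calA$ satisfies the following.

\noindent\textbf{(a)} With probability at least $1-k^{-1-\epsilon_0}$, we have $\sum_{v\in\calV_y}Z_v\ge\sum_{v\in\calV_j}Z_v+\delta$ for all $j\ne y$.

\noindent\textbf{(b)} Condition on the label $y$ and the set of noisy features. For each $v\in\calV_y$ and each noisy feature $v'$, with probability at least $\pi$,
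\begin{equation}\label{eq:dim}
Z_v\le b,\qquad \sum\nolimits_{v''\in\calV_y\setminus\{v\}}Z_{v''}\le C,\qquad Z_{v'}\ge\beta .
\end{equation}
\end{assumption}

\citet{li} specify intervals for the strengths, and their proofs use that the endpoints are approached jointly with probability $\tOm(1)$. Part (b) makes this explicit. Their removal augmentation $\calA_1$ satisfies Assumption~\ref{ass:up} with $\pi\ge1/\polylogk$ and $(b,C,\beta)$ arbitrarily close to $(1,C_1,0.4)$. Their combined augmentation $\calA_3$ also lowers semantic strengths by $C_2$ and raises noisy ones by $C_3$. It satisfies the assumption with $(b,C,\beta)$ arbitrarily close to $(1-C_2,\,C_1-C_2,\,0.4+C_3)$. In that case (a) can fail only on single-view samples with two noisy features of one class, which have probability $\tO(1/k)/\polyk$.

\medskip\noindent\textbf{Results.}
The following theorem is proved in Appendix~\ref{app:up}.

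\begin{theorem}\label{thm:up}
Suppose Assumption~\ref{ass:up} holds. Let $1/\pi\le\kappa\le k^{\epsilon_0}$, and let
\[
N\ge\kappa k^2,\qquad T=\kappa k^2/\eta,\qquad \gamma\le\sigma_0/(\lambda\kappa k).
\]
With high probability, the network at iteration $T$ satisfies the following.

\noindent\textbf{(a) Almost Every Class:} For some $\varepsilon=\tO((\pi\kappa)^{-1/2})$, all but $\varepsilon k$ classes $i$ have $\Phi_v\ge\Omega(\log k)$ for every $v\in\calV_i$. A test sample from either $\calD_m$ or $\calD_s$ has margin $\Omega(\log k)$ with probability at least $1-\varepsilon$.

\noindent\textbf{(b) Every Class:} Suppose also that $\pi\ge1/\polylogk$, $\kappa\ge\lambda$ and
\begin{equation}\label{eq:strong}
C(b+C)<\beta^2 .
\end{equation}
Then there is $B\in[\log k,\polylogk]$ such that $\Phi_v=\Theta(B)$ for all $Lk$ features. A test sample has margin $\Omega(\log k)$ with probability $1-e^{-\Omega(\log^2k)}$ under $\calD_s$, and with probability $1-\tO(1/k)$ under $\calD_m$.
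\end{theorem}

Theorem~\ref{thm:up}(a) gives vanishing error once $\pi\kappa$ is a large power of $\log k$. Thus $\pi N=\tO(k^2)$ suffices, even when $\pi$ is polynomially small. For $L>2$, the theorem also says what to remove: all features but one, until their \emph{total} strength is below that of a noisy feature.

Theorem~\ref{thm:up}(b) leaves no exceptional class, and shows that all features are learned to the same order. For $\calA_1$, condition \eqref{eq:strong} reads $C_1(1+C_1)<0.16$, which holds for $0\le C_1\le0.14$. If the amount of removal is random, it is enough that a $1/\polylogk$ fraction of the samples be weakened this much. For $\calA_3$, the condition is $(C_1-C_2)(1+C_1-2C_2)<(0.4+C_3)^2$, so mixing widens the range.

The two conditions have simple meanings. If $C<\beta$, two classes that each miss a feature cannot both fit their augmented samples. The class with smaller weights loses to a noisy feature of the other. Under \eqref{eq:strong}, even one such class cannot coexist with typical classes. With small weights it loses on its own samples, and with large weights it wins on theirs. In both cases the resulting error drives the missing features upward.

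\subsection{Failure with Fewer Samples or Milder Removal}\label{sec:low}
\noindent\textbf{Assumptions.}
For sharpness we use distributions without feature noise, in which no feature is removed entirely.

\begin{assumption}\label{ass:low}
We have $\gamma=0$, and under $\calD_\calA$ every feature patch has $z_p\ge z_0$ for a constant $z_0>0$. In addition, one of the following holds.

\noindent\textbf{(i) Few samples:} $\lambda k\le N\le k^2/\lambda$.

\noindent\textbf{(ii) Mild removal:} $N\ge\lambda k^2$, and there are constants $C>\beta$ such that every semantic strength is at least $C$ and every noisy strength is at most $\beta$.
\end{assumption}

\noindent\textbf{Results.}
The following theorem is proved in Appendix~\ref{app:low}.

\begin{theorem}\label{thm:low}
Suppose Assumption~\ref{ass:low} holds, and let $\eta T$ be any polynomial in $k$. With high probability, the following hold.

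\noindent\textbf{(a) Incomplete Feature Learning:} In all but $o(k)$ classes, $L-1$ of the features satisfy $\Phi_v\le\tO(\sigma_0)$ at every iteration $t\le T$.

\noindent\textbf{(b) Poor Generalization:} At every $t\le T$, a sample from $\calD_s$ has $\pr_y\le(1+o(1))/k$ with probability at least $1-1/L-o(1)$. In case (ii), once $\eta t\ge k^2$, it is misclassified with probability at least $1-1/L-o(1)$.
\end{theorem}

The two theorems apply to common instances. Take $L=2$, $C_p=1$ and $\gamma=0$. Apply $\calA_1$, with a constant $C_1>0$, to multi-view data whose noisy strengths are bounded below by a positive constant. If $C_1<0.4$ and $N\ge\lambda k^2$, almost every class learns both features. If $C_1>0.4$ and $N\ge\lambda k^2$, almost none does. If $\lambda k\le N\le k^2/\lambda$, almost none does, whatever the value of $C_1$. Case (ii) also covers vanilla SL on this data, so augmentation and vanilla SL are already separated at $N=\tO(k^2)$.

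\paragraph{Discussion}
The proof of Theorem~4.3 in \citet{li} takes $N\ge\tOm(k^5/\sigma_0)$. For $C_1\le0.14$, Theorem~\ref{thm:up}(b) obtains its conclusions on feature learning and single-view accuracy with $N=\tO(k^2)$. Our conclusions are weaker in two respects. Our multi-view error is $\tO(1/k)$ rather than superpolynomially small. Also, for larger $C_1<0.4$ we allow $o(k)$ exceptional classes and $o(1)$ test error.

On the second point, their argument does not establish its conclusion for every class throughout $C_1<0.4$. Their claim ``single-view individual error'' (Appendix~E.1) deduces that conclusion from small error on the augmented multi-view data. This implication is false when $C_1(1+C_1)>0.32$, and in particular for $C_1\ge0.255$. To see this, choose $K$ with $0.8/C_1<K<(1+C_1)/0.4$, and put $B=\log^2k$. Give class $1$ one kernel, equal to $KB$ times its first feature. Give every other class one kernel, equal to $B$ times the sum of its features. Set the remaining kernels to zero. Up to $o(1)$, the margin on an augmented multi-view sample is at least $(C_1K-0.8)B$ in class $1$ and at least $\min\{1+C_1-0.4K,\,0.2\}B$ elsewhere. The loss is $e^{-\Omega(\log^2k)}$, although class $1$ ignores its second feature. This example refutes the proof step. It does not decide whether gradient descent reaches such a network.

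\section{Conclusion}
Partial feature removal yields diverse features when it pushes semantic features below the level of noisy ones and about $k^2$ samples are available. Neither requirement can be relaxed in general.

\medskip\noindent\textbf{Limitations and Future Work.}
(a) Theorem~\ref{thm:up} concerns a prescribed training time. We do not know exactly when every class learns every feature if \eqref{eq:strong} fails.
(b) Relative to \citet{li}, we take $P=O(k)$, fix the relative sizes of the logarithmic parameters, and need $\gamma$ smaller by the factor $\lambda\kappa$, which is polylogarithmic at the optimal sample size.
(c) Theorem~\ref{thm:low} concerns this network and algorithm. It excludes complete removal and single-view training samples.
(d) We do not address robustness to stronger test noise, and we report no experiments.

\begin{thebibliography}{99}\small
\bibitem[Allen-Zhu and Li(2023)]{azl} Z.~Allen-Zhu and Y.~Li. Towards understanding ensemble, knowledge distillation and self-distillation in deep learning. \emph{ICLR}, 2023.
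\bibitem[Brutzkus et al.(2018)]{brutzkus} A.~Brutzkus, A.~Globerson, E.~Malach and S.~Shalev-Shwartz. SGD learns over-parameterized networks that provably generalize on linearly separable data. \emph{ICLR}, 2018.
\bibitem[Cao et al.(2022)]{cao} Y.~Cao, Z.~Chen, M.~Belkin and Q.~Gu. Benign overfitting in two-layer convolutional neural networks. \emph{NeurIPS}, 2022.
\bibitem[Chidambaram et al.(2023)]{chid} M.~Chidambaram, X.~Wang, C.~Wu and R.~Ge. Provably learning diverse features in multi-view data with Midpoint Mixup. \emph{ICML}, 2023.
\bibitem[DeVries and Taylor(2017)]{devries} T.~DeVries and G.~W. Taylor. Improved regularization of convolutional neural networks with Cutout. arXiv:1708.04552, 2017.
\bibitem[Ji and Telgarsky(2020)]{ji} Z.~Ji and M.~Telgarsky. Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. \emph{ICLR}, 2020.
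\bibitem[Li et al.(2025a)]{li} J.~Li, J.~Pan, K.-C. Toh and P.~Zhou. Towards understanding why data augmentation improves generalization. arXiv:2502.08940, 2025.
\bibitem[Li et al.(2025b)]{fixmatch} J.~Li, J.~Pan, V.~Y.~F. Tan, K.-C. Toh and P.~Zhou. Towards understanding why FixMatch generalizes better than supervised learning. \emph{ICLR}, 2025.
\bibitem[Medina Moreira et al.(2026)]{medina} J.~Medina Moreira, L.~Bardone and L.~Zdeborov\'a. The hidden advantage of mask resampling: a theory of masked autoencoders. arXiv:2610.01578, 2026.
\bibitem[Novikoff(1962)]{novikoff} A.~B.~J. Novikoff. On convergence proofs on perceptrons. \emph{Symposium on the Mathematical Theory of Automata}, 1962.
\bibitem[Oh and Yun(2024)]{oh} J.~Oh and C.~Yun. Provable benefit of Cutout and CutMix for feature learning. \emph{NeurIPS}, 2024.
\bibitem[Shen et al.(2022)]{shen} R.~Shen, S.~Bubeck and S.~Gunasekar. Data augmentation as feature manipulation. \emph{ICML}, 2022.
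\bibitem[Tahmasebi et al.(2026)]{tahmasebi} B.~Tahmasebi, M.~Weber and S.~Jegelka. Data augmentation: a Fourier analysis perspective. arXiv:2606.24418, 2026.
\bibitem[Woodworth et al.(2020)]{woodworth} B.~Woodworth, S.~Gunasekar, J.~D. Lee, E.~Moroshko, P.~Savarese, I.~Golan, D.~Soudry and N.~Srebro. Kernel and rich regimes in overparametrized models. \emph{COLT}, 2020.
\bibitem[Yun et al.(2019)]{yun} S.~Yun, D.~Han, S.~J. Oh, S.~Chun, J.~Choe and Y.~Yoo. CutMix: regularization strategy to train strong classifiers with localizable features. \emph{ICCV}, 2019.
\bibitem[Zou et al.(2023)]{zou} D.~Zou, Y.~Cao, Y.~Li and Q.~Gu. The benefits of Mixup for feature learning. \emph{ICML}, 2023.
\end{thebibliography}

\appendix

\section{Parameters and Typical Samples}
\begin{parameter}\label{ass:par}
The numbers $L,q,C_p,\bar Z$ are constants, and $P=O(k)$. The numbers $s,m,1/\varrho,1/\nu,1/\Gamma$ are at most $\polylogk$, with
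\[
s,m\ge\log^2k,\qquad \varrho,\nu\le m^{-3},\qquad \Gamma=o(1).
\]
Both $N$ and $\eta T$ are at most $\polyk$. Once they are fixed, $d$ and $1/\eta$ are sufficiently large polynomials in $k$. We put $\omega=m^{-5/2}$, so that $\nu\log k\le\omega$.
\end{parameter}

\begin{fact}\label{fact}
Let $N\ge\lambda k$ and $\gamma k\le\sigma_0$. With high probability the following hold.
\begin{itemize}
\item[(a)] All initial correlations satisfy $|\langle w^{(0)}_{i,r},v\rangle|\le\sigma_0\log k$ and $|\langle w^{(0)}_{i,r},\xi\rangle|\le2\omega\sigma_0$, where $\xi$ is any training noise vector. Also $\|w_{i,r}^{(0)}\|\le2\sigma_0\sqrt d$, and $\max_r\langle w^{(0)}_{i,r},v\rangle\ge\sigma_0$ for $v\in\calV_i$.
\item[(b)] We have $\|\xi\|^2\in[\nu^2/2,2\nu^2]$ on feature patches and $\|\xi\|^2\le2\gamma^2k^2$ on background patches. The inner product of a noise vector with any feature or any other noise vector is $\tO(d^{-1/2})$.
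\item[(c)] Each sample contains $O(s)$ features. Each class has $\Theta(N/k)$ samples, and each feature occurs in $O(Ns/k)$ samples. For any two features, $\tO(1+N/k^2)$ samples contain both with at least one of them noisy.
\item[(d)] In the setting of Theorem~\ref{thm:up}, the inequality in Assumption~\ref{ass:up}(a) fails on an $O(1/(\kappa k))$ fraction of the samples. For all $y$, $v\in\calV_y$ and $v'\notin\calV_y$, an $\Omega(\pi s/k^2)$ fraction have label $y$ and satisfy \eqref{eq:dim}.
\end{itemize}
\end{fact}
These follow from Gaussian tail bounds, Chernoff bounds and a union bound over $\polyk$ events. The last assertion of (a) uses $m\ge\log^2k$. The last count in (d) has mean at least $\pi\kappa s\ge\log^2k$. We work on this event from now on.

\paragraph{Conventions}
We call $\eta t$ the \emph{time}, and write $\dot f=(f^{(t+1)}-f^{(t)})/\eta$ and $\int f=\eta\sum_tf^{(t)}$. The gradient of $\calL$ is bounded by $\polyk$ and is $\polyk$-Lipschitz. Hence $\calL$ is nonincreasing, and one step moves the weights by at most $\eta\,\polyk$.

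We apply the chain rule only to functions with $\polyk$-Lipschitz derivatives on the relevant range, so it holds up to $\eta\,\polyk$. The inner products in Fact~\ref{fact}(b) contribute $d^{-1/2}\polyk$. Even after integration over the horizon, both errors are below any prescribed inverse power of $k$, and we omit them. Finally, the difference quotient of a maximum is at least that of an entry attaining it.

\section{Gradient Calculations and Function Approximation}
\paragraph{Gradient Calculation.}
For a training sample put $e_i=\I_{y=i}-\pr_i$ and $\ell=1-\pr_y$. Then $\sum_i|e_i|=2\ell$. Write $a_{i,r,v}=\langle w_{i,r},v\rangle$ and $h=\langle w_{i,r},x_{n,p}\rangle$, where $n$ indexes the samples. We drop indices when they are clear. Gradient descent gives
\[
w_{i,r}=w_{i,r}^{(0)}+\sum_{n,p}c_{i,r,n,p}\,x_{n,p},\qquad c_{i,r,n,p}=\frac1N\int e_i\,\phi'(h).
\]
A coefficient with $y_n=i$ is called \emph{own}. Own coefficients are nonnegative and nondecreasing, and all others are nonpositive. Always $|c|\le\eta t/N$.

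Put $M_{i,r}=\sum_{n,p}|c_{i,r,n,p}|$. For $v\in\calV_i$ put $\Lambda_v=\max_ra_{i,r,v}$. For $v\notin\calV_i$ put $R_{i,v}=\int\E[\I_{y=i}\I_{v\text{ present}}\,\ell]$. We often use that $h\le\tO(\sigma_0)$ implies $\phi'(h)\le\tO(\sigma_0/k)$.

\begin{claim}[representation]\label{cl:rep}
As long as $\gamma(k+M_{i,r})\le\omega\sigma_0$, a training patch carrying $v$ satisfies
\begin{equation}\label{eq:h}
h=z_pa_{i,r,v}+c_{i,r,n,p}\|\xi_{n,p}\|^2\pm O(\omega\sigma_0).
\end{equation}
This also holds on background patches, with $z_p=0$, and with high probability on a test sample, with $c=0$. Moreover,
\begin{equation}\label{eq:a}
\dot a_{i,r,v}=\E\Big[e_i\sum\nolimits_{p\in\calP_v}z_p\phi'(h)\Big]\pm\gamma\dot M_{i,r}.
\end{equation}
There is $\lambda_0=\polylogk$, independent of $\lambda$, with the following property. If $v\notin\calV_i$ and $R_{i,v}\le k/\lambda_0$, then $a_{i,r,v}\le2\sigma_0\log k$, and $h\le\tO(\sigma_0)$ on all patches carrying $v$.
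\end{claim}
\begin{proof}
The expansion of $w_{i,r}$ gives \eqref{eq:a} and $\sum_v|a_{i,r,v}|=O(k+M_{i,r})$. So the terms $\alpha_{p,v'}$ contribute $O(\omega\sigma_0)$ to $h$, and Fact~\ref{fact}(a),(b) give \eqref{eq:h}. For fresh noise, use $\|w_{i,r}\|\le2\sigma_0\sqrt d+\polyk\le3\sigma_0\sqrt d$.

Let $c^+$ be the sum of the own coefficients of $w_{i,r}$ on patches carrying $v$. While $c^+\le\sigma_0/\bar Z$, \eqref{eq:a} and \eqref{eq:h} give the asserted bounds on $a$ and $h$. These bounds give $c^+\le R_{i,v}\tO(\sigma_0/k)\le\sigma_0/\bar Z$ at the next step, for a suitable $\lambda_0$. Induction completes the proof.
\end{proof}
We call a pair $(i,v)$ with $v\notin\calV_i$ \emph{heavy} once $R_{i,v}>k/\lambda_0$.

\begin{claim}[entropy bound]\label{cl:ent}
For every sample and every constant $K>0$,
\[
\sum\nolimits_ie_iF_i\le\log\pr_y+O(\log k)\,\ell+k^{-K}.
\]
\end{claim}
\begin{proof}
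The left side equals $\log\pr_y-\sum_i\pr_i\log\pr_i$, and the entropy is at most $\ell\log(ek/\ell)$. Consider separately $\ell\ge k^{-K-1}$ and $\ell<k^{-K-1}$.
\end{proof}
We take $K$ large enough for the last term to be omitted under our conventions.

\paragraph{Function Approximation.}
Put $Q_i=\frac12\sum_r\sum_{v\in\calV_i}([a_{i,r,v}]^+)^2$. The next claim holds for every patch distribution.

\begin{claim}[function approximation]\label{cl:fun}
Let $1\le\kappa\le\sqrt k$, $N\ge\kappa k^2$ and $\gamma\le\sigma_0/(\lambda\kappa k)$. Up to time $\kappa k^2$, Claim~\ref{cl:rep} applies, $|c|\le1$, and the following hold.
\begin{itemize}
\item[(a)] $\dot M_{i,r}\le\tO(1/k)$.
\item[(b)] $F_i=\sum_{v\in\calV_i}Z_v\Phi_v\pm o(1)$ on all training samples, and with high probability on a test sample.
\item[(c)] $\dot Q_i\le\E[e_i\tilde F_i]+\tO(\gamma/k)\Phi_i$, where $|\tilde F_i-F_i|\le1$, and $\tilde F_i=0$ on samples with no feature of class $i$.
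\end{itemize}
\end{claim}
\begin{proof}
If (a) holds before step $t$, then $M_{i,r}\le\tO(\kappa k)$, so Claim~\ref{cl:rep} applies at step $t$. No pair is heavy, since $R_{i,v}\le\tO(\kappa)$ by Fact~\ref{fact}(c). Hence $h\le\tO(\sigma_0)$ on every patch that carries no feature of class $i$. As $P=O(k)$, these patches contribute $o(1)$ to both $F_i$ and $\sum_{r,p}\phi'(h)$.

On the other $O(1)$ patches, $h=z_pa\pm O(m^{-3})$. So both $\phi(h)$ and $z_p[a]^+\phi'(h)$ equal $z_p[a]^+\pm O(m^{-3})$. This proves (b). With \eqref{eq:a}, it also gives (c) once (a) is known: take $\tilde F_i$ to be the sum of $z_p[a]^+\phi'(h)$ over these patches and all $r$.

It remains to prove (a) at step $t$. We have $\dot M_{i,r}=\E[|e_i|\sum_p\phi'(h)]\le O(1)\,\E|e_i|$. An $\tO(1/k)$ fraction of samples contain a feature of class $i$. On the rest, $F_i\le1$, and hence $\pr_i\le e/k$ because all outputs are nonnegative.
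\end{proof}

\section{Proof for SL above the Thresholds}\label{app:up}
In this section we assume the hypotheses of Theorem~\ref{thm:up}.

\subsection{Key Claims}
Put $z_0=\delta/(2LC_p)$ and $\theta=2\varrho/z_0$. A feature is \emph{dormant} if $\Lambda_v<\theta$, in which case $\Phi_v=o(1)$. Let $u$ be the current number of dormant features. For $x>0$ define
\[
\chi(x)=\max\{1,(\theta/x)^{q-1}\},\qquad D(x)=\int_x^\infty(\chi(x')-1)\,dx'.
\]
The weight $\chi$ compensates for the small slope of $\phi$ near zero. Note that $x-D(x)$ has derivative $\chi(x)$, and that
\begin{equation}\label{eq:D}
D(\sigma_0/2)\le k,\qquad D(\sigma_0/2)-D(\sigma_0)\ge\tOm(k).
\end{equation}

\begin{claim}[feature growth]\label{cl:grow}
For all $t\le T$ and $v\in\calV_i$, we have $\Lambda_v\ge\sigma_0/2$ and
\[
\chi(\Lambda_v)\dot\Lambda_v\ge\E\Big[\I_{y=i}\,\ell\,\big[Z_v-\tfrac{\delta}{2L}\big]^+\Big]-
\begin{cases}\zeta&\text{if $v$ is dormant},\\ \E[\I_{y\ne i}\,\pr_iZ_v]+\tO(\gamma/k)&\text{otherwise},\end{cases}
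\]
where $\zeta=\tO(k^{-2}+1/(\lambda\kappa k))$.
\end{claim}
\begin{proof}
Suppose $\Lambda_v\ge\sigma_0/2$, and apply \eqref{eq:a} to a kernel attaining $\Lambda_v$. On a sample of class $i$, a patch of $v$ with $z_p\ge z_0$ has $h\ge z_0\Lambda_v/2$ by \eqref{eq:h}. Thus $\chi(\Lambda_v)\phi'(h)\ge1$. The other patches of $v$ have total strength at most $\delta/(2L)$. This gives the positive term. If $v$ is not dormant, the negative terms follow from $\chi=1$, $\phi'\le1$ and Claim~\ref{cl:fun}(a).

Let $v$ be dormant. On samples of other classes, its patches have $h\le2\bar Z\Lambda_v$, so $\chi(\Lambda_v)\phi'(h)=O(1)$. If $v$ is the only feature of class $i$ in such a sample, then $\pr_i\le e/k$. These samples form an $\tO(1/k)$ fraction. Those containing a second feature of class $i$ form an $\tO(k^{-2})$ fraction. Their total contribution is therefore $\tO(k^{-2})$. Since $\chi(\Lambda_v)\le k/\sigma_0$, the error in \eqref{eq:a} contributes $\tO(\gamma/\sigma_0)$. This proves the inequality.

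It follows that $D(\Lambda_v)$ grows at rate at most $\zeta$. Its total growth is at most $\kappa k^2\zeta=\tO(\kappa+k/\lambda)$. By \eqref{eq:D}, $\Lambda_v$ never falls to $\sigma_0/2$.
\end{proof}

Let $A$ be a large constant multiple of $\log k$, and define
\[
Q=\sum_iQ_i,\qquad V=Q-A\sum_v\Lambda_v+A^2Lk,\qquad \calE=V+A\sum_vD(\Lambda_v).
\]
Since $A\Lambda_v\le\Lambda_v^2/4+A^2$, we have $\calE\ge V\ge Q/2\ge0$.

\begin{claim}[energy inequalities]\label{cl:energy}
For $t<T$,
\begin{align}
\dot\calE&\le-\calL+Au\zeta+\frac{V+\tO(k)}{\kappa k^2},\label{eq:E}\\
\dot V&\le-\calL+O(Au/k)+\frac{V+\tO(k)}{\kappa k^2}.\label{eq:V}
\end{align}
Consequently, $\calL^{(T)}\le\tO(1/\kappa)$.
\end{claim}
\begin{proof}
Sum Claim~\ref{cl:grow} over $v$ and write $\ell=\sum_{j\ne y}\pr_j$. By Fact~\ref{fact}(d),
\begin{align*}
\sum_v\chi(\Lambda_v)\dot\Lambda_v
&\ge\E\sum_{j\ne y}\pr_j\Big(\sum_{v\in\calV_y}Z_v-\frac\delta2-\sum_{v\in\calV_j}Z_v\Big)-u\zeta-\tO(\gamma)\\
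&\ge\frac\delta2\,\E\ell-u\zeta-O\Big(\frac1{\kappa k}\Big).
\end{align*}
For a dormant feature, $\dot\Lambda_v\ge-\zeta\ge-1/k$, and its positive term in Claim~\ref{cl:grow} is $O(1/k)$. So the same lower bound holds for $\sum_v\dot\Lambda_v$, with $O(u/k)$ in place of $u\zeta$.

Claims~\ref{cl:ent} and~\ref{cl:fun}(c), with $\sum_i\Phi_i\le Q+mLk$, give
\[
\dot Q\le-\calL+O(\log k)\,\E\ell+\tO(\gamma/k)(Q+k).
\]
Our choice of $A$ cancels the term in $\E\ell$. Since $\gamma/k\le\sigma_0/(\kappa k^2)$, we obtain \eqref{eq:E} and \eqref{eq:V}.

Finally, $\calE^{(0)}=\tO(k^2)$ by \eqref{eq:D}, and $\int Au\zeta\le\tO(k^2)$. Gr\"onwall's inequality applied to \eqref{eq:E} gives $\int\calL\le\tO(k^2)$. As $\calL$ is nonincreasing, $\kappa k^2\calL^{(T)}\le\tO(k^2)$.
\end{proof}

We next show that missing features force a large loss. Fix a constant $\beta'<\beta$ with $\beta'>\max\{C,0.9\beta\}$. If \eqref{eq:strong} holds, choose it so that also $C(b+C)<\beta'^2$. Put
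\[
U_i=\max\Big\{\log k,\ \max_{v\in\calV_i}\Phi_v\Big\},\qquad G_i=C\max_{v\in\calV_i}\Phi_v+b\min_{v\in\calV_i}\Phi_v .
\]

\begin{claim}[pairwise loss bound]\label{cl:pair}
For all $t\le T$, we have $\calL\ge\Omega(\pi/k^2)\sum_{i\ne j}[\beta'U_j-G_i]^+$.
\end{claim}
\begin{proof}
Let $v$ minimize $\Phi$ on $\calV_i$, and let $v'$ maximize $\Phi$ on $\calV_j$. A sample of class $i$ satisfying \eqref{eq:dim} has $F_i\le G_i+1$ and $F_j\ge\beta\Phi_{v'}-1$. Its loss is at least
\[
\max\{F_j,\log k\}-F_i\ge\beta U_j-G_i-2\ge\beta'U_j-G_i .
\]
These samples form an $\Omega(\pi s/k^2)$ fraction by Fact~\ref{fact}(d). Each sample is counted for $O(s)$ pairs $(i,j)$.
\end{proof}

For the next two claims, assume the hypotheses of Theorem~\ref{thm:up}(b). In particular, powers of $1/\pi$ are absorbed into $\tO$. Let $B$ be a median of $U_1,\dots,U_k$ at the current step. Choose a constant $K>(b+C)/\beta'$ with $CK<\beta'$, and put $\epsilon_1=(\beta'-CK)/(2b)$. Call class $i$ \emph{regular} if
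\[
U_i\le KB\qquad\text{and}\qquad\min_{v\in\calV_i}\Phi_v\ge\epsilon_1B .
\]

\begin{claim}[irregular classes]\label{cl:irr}
For all $t\le T$,
\[
\calL\ge\Omega(\pi/k)\sum_{i\text{ irregular}}(B+U_i).
\]
In particular, $\calL\ge\Omega(\pi Bu/k)$ and $\sum_v\Phi_v\le\tO(kB)$.
\end{claim}
\begin{proof}
At least half the classes have $U_j\ge B$, and at least half have $G_j\le(b+C)B$. Claim~\ref{cl:pair} therefore gives
\[
\calL\ge\Omega(\pi/k)\sum_i\Big([\beta'B-G_i]^++[\beta'U_i-(b+C)B]^+\Big).
\]
If $U_i>KB$, the second bracket is $\Omega(B+U_i)$. If $i$ is irregular and $U_i\le KB$, the first is at least $(\beta'-CK)B/2=\Omega(B+U_i)$. The two consequences hold because dormant features belong to irregular classes and $\calL\le\calL^{(0)}\le\log k+1$.
\end{proof}

\begin{claim}[bounded scale]\label{cl:scale}
For all $t\le T$, we have $B\le\tO(1)$ and $V\le\tO(k)$.
\end{claim}
\begin{proof}
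Let $\bar B=\max_{t\le T}B^{(t)}$. We first show that $a_{i,r,v}\le\tO(\bar B)$ for all $v\in\calV_i$. Suppose $a=a_{i,r,v}\ge\lambda_1\bar B$, where $\lambda_1$ is a power of $\log k$ to be chosen independently of $\lambda$.

The samples of class $i$ contribute at most $a^{-1}\E[\I_{y=i}\,\ell\,(F_i+1)]$ to \eqref{eq:a}, since $Z_va\le F_i+1$. On these samples $\ell\le\min\{1,k\,e^{\max_{j\ne i}F_j-F_i}\}$. Hence
\[
\ell F_i\le\max_{j\ne i}F_j+\log k+1\le S+\log k+2,\qquad\text{where } S=\sum_{v'\notin\calV_i}Z_{v'}\Phi_{v'} .
\]
Fact~\ref{fact}(c) and Claim~\ref{cl:irr} give
\begin{equation}\label{eq:S}
\E[\I_{v\text{ present}}\,S]\le\tO(k^{-2})\sum\nolimits_{v'}\Phi_{v'}\le\tO(\bar B/k).
\end{equation}
So the positive contribution is $\tO(1/(\lambda_1k))$.

By Fact~\ref{fact}(d), an $\tOm(1/k)$ fraction of samples contain $v$ as a noisy feature with $Z_v\ge\beta$. By \eqref{eq:S} and Markov's inequality, half of them have $S\le\tO(\bar B)$. On those samples $F_i\ge\beta\lambda_1\bar B-1$, so $\pr_i\ge1/2$ if $\lambda_1$ is large. Each also has a patch of $v$ with $z_p\ge\beta/C_p$ and $\phi'(h)=1$. The negative contribution thus has size $\tOm(1/k)$, while the error in \eqref{eq:a} is $\tO(\gamma/k)$. For large $\lambda_1$ we get $\dot a<0$. It follows that $a\le\lambda_1\bar B+1$ at all times.

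Next let $B_0$ be a large constant multiple of $A/\pi$. When $B\le B_0$, as is the case initially,
\[
V\le Q+A^2Lk\le\tO(\bar B)\sum\nolimits_v\Phi_v+\tO(k)\le\tO(k\bar B).
\]
When $B>B_0$, Claim~\ref{cl:irr} and \eqref{eq:V} give $\dot V\le(V+\tO(k))/(\kappa k^2)$. Applying Gr\"onwall's inequality on each such interval shows that $V\le\tO(k\bar B)$ throughout.

If $\bar B>\log k$, then at the step where $B=\bar B$, half the classes have a feature with $\Phi_v\ge\bar B$. At that step $V\ge Q/2\ge k\bar B^2/(8m)$. Comparing the two bounds gives $\bar B\le\tO(1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:up}}
\paragraph{Part (a).}
Consider step $T$. Call class $i$ \emph{deficient} if $\min_{v\in\calV_i}\Phi_v<(\beta'-C)U_i/(2b)$. If $i$ and $j$ are deficient and $U_i\le U_j$, then
\[
\beta'U_j-G_i\ge(\beta'-C)U_i/2\ge1 .
\]
By Claims~\ref{cl:energy} and~\ref{cl:pair}, the number of deficient classes is at most $1+O(k\sqrt{\calL/\pi})=\tO(k/\sqrt{\pi\kappa})$. In every other class, all features satisfy $\Phi_v=\Omega(U_i)=\Omega(\log k)$.

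Claim~\ref{cl:pair} also shows that only $O(k^2\calL/\pi)$ pairs $(i,j)$ have $\beta'U_j>G_i+1$. So, except with probability $\tO(\calL/\pi+1/k)$, a test sample has the following property:
\begin{equation}\label{eq:good}
\text{each class $j\ne y$ has at most one feature present, and if it has one, then }\beta'U_j\le G_y+1 .
\end{equation}
Since $C\le\beta$ and $b\le3\beta$, we have $G_y\le2\beta\Phi_y$. Under $\calD_m$, \eqref{eq:good} and Claim~\ref{cl:fun}(b) then give
\[
F_y\ge\Phi_y-1,\qquad F_j\le\tfrac89\Phi_y+O(1)\quad(j\ne y).
\]
Under $\calD_s$, they give $F_y\ge\min_{v\in\calV_y}\Phi_v-1$ and $F_j\le O(\Gamma U_y)+1$. In both cases the margin is $\Omega(\log k)$ unless $y$ is deficient.

\paragraph{Part (b).}
Claim~\ref{cl:irr} gives $Au\zeta\le\calL/2$. With Claim~\ref{cl:scale}, inequality \eqref{eq:E} becomes
\begin{equation}\label{eq:fast}
\dot\calE\le-\calL/2+\tO(1/(\kappa k)).
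\end{equation}
The same two claims and \eqref{eq:D} give $\calE\le V+Auk\le\lambda_2(k+k^2\calL)$, for some $\lambda_2=\tO(1)$. Substituting into \eqref{eq:fast},
\[
\dot\calE\le-\frac{\calE}{2\lambda_2k^2}+\tO(1/k).
\]
At time $\kappa k^2/2$ we therefore have $\calE\le e^{-\kappa/(4\lambda_2)}\tO(k^2)+\tO(k)=\tO(k)$, because $\kappa\ge\lambda$. Integrating \eqref{eq:fast} over the second half of training gives $\int\calL\le\tO(k)$ on that half. Hence $\calL^{(T)}\le\tO(1/(\kappa k))$.

This is below the loss forced by a single irregular class in Claim~\ref{cl:irr}. So every class is regular at step $T$, and $\epsilon_1B\le\Phi_v\le KB$ for all $v$. Under $\calD_s$, with high probability, $F_y\ge\epsilon_1B-1$ and $F_j\le L\Gamma KB+1$ for all $j\ne y$. Under $\calD_m$, the argument of part (a) applies, and \eqref{eq:good} now fails with probability $\tO(1/k)$. \qed

\section{Proof for SL below the Thresholds}\label{app:low}
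In this section we assume Assumption~\ref{ass:low}, and we may take $\eta T\ge k^2$. Background patches vanish, and Claim~\ref{cl:rep} applies at all times. We now put $\theta=2\varrho/z_0$, with the constant $z_0$ of that assumption. Let $\Lambda_i=\max_{v\in\calV_i}\Lambda_v$, let $t_i$ be the first step at which $\Lambda_i\ge2\theta$, and define
\[
R_i=\int_{t_i\le t<T}\E[\I_{y=i}\,\ell].
\]
We show that most classes with $R_i\le k/\sqrt\lambda$ learn at most one feature. We then verify this bound for most classes in each of the two cases.

\subsection{Key Claims}
We begin with three consequences of \eqref{eq:h} and \eqref{eq:a}. First,
\begin{equation}\label{eq:floor}
a_{i,r,v}\ge-\tO(\sigma_0)\qquad\text{for all }i,r,v.
\end{equation}
Indeed, if $a_{i,r,v}<-\sigma_0$, then $h<0$ on the patches of $v$ in samples with $y\ne i$, so $a_{i,r,v}$ cannot decrease. Second, if $\Lambda_v\ge\theta$ for some $v\in\calV_i$, then the kernel attaining $\Lambda_v$ has $\phi'(h)=1$ on all patches of $v$ in samples of class $i$. Third, if $v\in\calV_i$ and $\Lambda_v\ge\sigma_0$, then
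\begin{equation}\label{eq:push}
\dot\Lambda_v\ge\phi'(\Lambda_v)\Big(\Omega(1)\,\E[\I_{y=i}\I_{F_i\le1}]-O(1)\,\E[\I_{v\text{ noisy}}\I_{F_i>1}]-\tO(k^{-2})\Big).
\end{equation}
Here we used $h\ge z_0\Lambda_v/2$ in class $i$, $h\le2\bar Z\Lambda_v$ elsewhere, and $\pr_i\le e/k$ when $F_i\le1$.

To apply \eqref{eq:push}, we use the following criterion, which is immediate from Claim~\ref{cl:rep} and $m\varrho=o(1)$.
\begin{itemize}
\item[$(*)$] A training sample has $F_i\le1$ if $\Lambda_i\le2\theta$, the sample contains no $v'$ with $(i,v')$ heavy, and all its coefficients for class $i$ on patches of $\calV_i$ satisfy $c\|\xi\|^2=O(m^{-3})$ or are negative.
\end{itemize}
The last condition is automatic when $y\ne i$.

For $v\in\calV_i$, define
\[
S_v=\E\Big[\I_{y=i}\sum\nolimits_{p\in\calP_v}z_p^q\Big]=\Theta(1/k),\qquad
\tau_v=\frac{\varrho^{q-1}}{(q-2)S_v(\Lambda_v^{(0)})^{q-2}} .
\]
Then $\tOm(k^2)\le\tau_v\le o(k^2)$.

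\begin{claim}[first feature]\label{cl:first}
For every class $i$, we have $\eta t_i\le(1+O(\omega))\min_{v\in\calV_i}\tau_v\le k^2$. Up to time $k^2$, $R_{i,v'}\le\tO(k/\lambda)$ for all $v'\notin\calV_i$.
\end{claim}
\begin{proof}
Up to time $k^2$, Fact~\ref{fact}(c) gives $R_{i,v'}\le\tO(1+k^2/N)\le\tO(k/\lambda)$. So no pair is heavy.

Within this time and before $t_i$, we show by induction that all $\Lambda_v$ with $v\in\calV_i$ increase, and that all own coefficients of class $i$ on patches of $\calV_i$ are at most $\Lambda_i$. Given these properties, $(*)$ shows $F_i\le1$ on every sample. Then \eqref{eq:push} gives $\dot\Lambda_v\ge\Omega(\phi'(\Lambda_v)/k)$. The own patches have $h\le2\bar Z\Lambda_i$, so $\dot c\le O(\phi'(\Lambda_i)/N)\le\dot\Lambda_i$. This closes the induction.

In class $i$, the kernel attaining $\Lambda_v$ has $h\ge(1-O(\omega))z_p\Lambda_v$, and $\ell\ge1-e/k$. While $\Lambda_v\le\varrho/\bar Z$, \eqref{eq:a} thus gives the sharper bound
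\[
\dot\Lambda_v\ge(1-O(\omega))S_v(\Lambda_v/\varrho)^{q-1}.
\]
Integrating the resulting bound on the derivative of $\Lambda_v^{2-q}$ shows that $\Lambda_v$ reaches $\varrho/\bar Z$ by time $(1+O(\omega))\tau_v$, unless $t_i$ comes first. After that $\dot\Lambda_v=\Omega(1/k)$, so a further time $O(k)\le\omega\tau_v$ suffices to reach $2\theta$.
\end{proof}

Call class $i$ \emph{separated} if it has a feature $v_i^*$ such that $\tau_v\ge(1+m^{-2})\tau_{v_i^*}$ for all its other features $v$.

\begin{claim}[view lottery]\label{cl:lot}
With high probability, all but $o(k)$ classes are separated. If $i$ is separated and $R_i\le k/\sqrt\lambda$, then up to step $T$ no pair $(i,v')$ is heavy, and $\Lambda_v\le m^3\sigma_0$ for all $v\in\calV_i\setminus\{v_i^*\}$.
\end{claim}
\begin{proof}
Given the data, the variables $\Lambda_v^{(0)}/\sigma_0$ are independent maxima of $m$ standard Gaussians. Their densities are at most $m$. Hence the probability that a class is not separated, while all its variables are at most $\log k$, is $O(m\cdot m^{-2}\log k)=O(1/\log k)$. A Chernoff bound over the classes proves the first assertion.

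By Claim~\ref{cl:first}, $R_{i,v'}\le\tO(k/\lambda)+R_i\le k/\lambda_0$, so no pair $(i,v')$ is heavy. Each sample of class $i$ has $\frac1N\int\ell\le k^2/N+R_i\le2k/\sqrt\lambda$.

Fix $v\ne v_i^*$ in $\calV_i$, and let $Y$ be the running maximum of $\Lambda_v$. While $Y\le m^3\sigma_0$, induction using \eqref{eq:h} bounds each own coefficient on a patch of $v$ by $(2k/\sqrt\lambda)\,\tO(\sigma_0/k)\le\omega\sigma_0$. These patches therefore have $h\le(1+O(\omega))z_pY$ for every kernel of class $i$. Dropping the negative terms in \eqref{eq:a} gives
\[
\dot Y\le(1+O(\omega))(Y/\varrho)^{q-1}\,\E\Big[\I_{y=i}\,\ell\sum\nolimits_{p\in\calP_v}z_p^q\Big].
\]
The integral of the last factor is at most $S_v\eta t_i+O(R_i)$. Consequently,
\[
\Big(\frac{\Lambda_v^{(0)}}{Y}\Big)^{q-2}\ge1-(1+O(\omega))\frac{\eta t_i+O(kR_i)}{\tau_v}
\ge1-\frac{1+O(\omega)}{1+m^{-2}}-O(\omega)\ge\frac1{2m^2}.
\]
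Thus $Y\le2m^2\sigma_0\log k=o(m^3\sigma_0)$, and $Y$ never reaches $m^3\sigma_0$.
\end{proof}

\begin{claim}[few samples]\label{cl:few}
In case (i), all but $o(k)$ classes have $R_i\le k/\sqrt\lambda$.
\end{claim}
\begin{proof}
Let $M_i^+$ be the sum of the own coefficients of all kernels of class $i$, and let $M^+=\sum_iM_i^+$. Then $\dot M^+=\E[\ell g]$, where $g=\sum_{r,p}\phi'(\langle w_{y,r},x_p\rangle)$. We first bound $M^+$ using
\[
Q^*=\frac12\sum_{i,r,v}([a_{i,r,v}]^+)^2+\frac12\sum_{\text{own }c}c^2\|\xi\|^2,
\]
where $v$ ranges over all features. Initially $Q^*=\tO(k^2\sigma_0^2)$. We have $\dot Q^*=\E\sum_ie_iF_i^*$, with
\[
F_y^*=\sum_{r,p}\phi'(h)\big(z_p[a]^++c\|\xi\|^2\big),\qquad F_j^*=\sum_{r,p}\phi'(h)z_p[a]^+\ge0\quad(j\ne y).
\]
Here $a$ is the correlation of the kernel with the feature on patch $p$. By \eqref{eq:h} and \eqref{eq:floor}, the factor multiplying $\phi'(h)$ is at most $h+\tO(\sigma_0)$ in $F_y^*$, and at least $h-\sigma_0$ in $F_j^*$. Since $0\le h\phi'(h)-\phi(h)\le\varrho$, we get $F_y^*\le F_y+\tO(1)$ and $F_j^*\ge F_j-1$.

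If $g\ge1$, Claim~\ref{cl:ent} now gives $\sum_ie_iF_i^*\le\tO(\ell g)$. If $g<1$, then $h<\varrho$ for all kernels of class $y$, so $F_y^*\le g$ and the same bound holds. Hence $Q^*\le\tO(k^2\sigma_0^2+M^+)$. There are $\tO(N)$ nonzero own coefficients, so Cauchy--Schwarz gives $(M^+)^2\le\tO(N)Q^*$. Together these imply
\[
M^+\le\tO(N+k\sigma_0\sqrt N)\le\tO(k^2/\lambda).
\]
So all but $o(k)$ classes have $M_i^+\le k/\sqrt\lambda$ at step $T$. Fix such a class. It suffices to show that all its samples have $g\ge1$ from step $t_i$ on, for then $R_i\le M_i^+$.

We argue by induction on $t$. As long as the assertion holds, $R_{i,v'}\le\tO(k/\lambda)+M_i^+$, so no pair $(i,v')$ is heavy. Call a sample of class $i$ \emph{memorized} once one of its own coefficients satisfies $c\|\xi\|^2\ge2\varrho$. By \eqref{eq:h} and \eqref{eq:floor}, it has $g\ge1$ from then on.

Suppose some sample of class $i$ is not memorized and $\theta\le\Lambda_i\le2\theta$. By $(*)$, we have $F_i\le1$ on that sample and on all samples of other classes. Then \eqref{eq:push} gives $\dot\Lambda_i\ge\Omega(1/N)-\tO(k^{-2})>0$. Thus $\Lambda_i\ge\theta$ until every sample of class $i$ is memorized. During that period, the kernel attaining $\Lambda_i$ ensures $g\ge1$.
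\end{proof}

\begin{claim}[mild removal]\label{cl:mild}
In case (ii), $\sum_iR_i\le k^{2-\Omega(1)}$, and $\Lambda_i\ge\theta$ for all $i$ and all $t_i\le t\le T$.
\end{claim}
\begin{proof}
Let $T_0=k^2/\eta$. By Claim~\ref{cl:first}, all $t_i$ are at most $T_0$. Whenever $\Lambda_i\ge\theta$, \eqref{eq:a} gives
\begin{equation}\label{eq:lin}
\dot\Lambda_i\ge C\,\E[\I_{y=i}\,\ell]-\beta\,\E[\I_{y\ne i}\,\I_{\text{a feature of class $i$ is present}}\;\pr_i].
\end{equation}

\noindent\textbf{Consider $t\le T_0$.}
Claim~\ref{cl:fun} applies with $\kappa=1$. If $\theta\le\Lambda_i\le2\theta$, then $F_i\le1$ on every sample, so $\dot\Lambda_i>0$ by \eqref{eq:push}. Hence $\Lambda_i\ge\theta$ for $t_i\le t\le T_0$.

If $\Phi_i\ge\max_j\Phi_j-1$, the samples of class $i$ have margin at least $(C-\beta)\Phi_i-O(1)$. Once $\Phi_i$ exceeds a large constant multiple of $\log k$, these samples have $\ell\le k^{-5}$, and so $\dot\Phi_i\le k^{-4}$. It follows that $\max_i\Phi_i=O(\log k)$. With \eqref{eq:h} and \eqref{eq:floor}, all training preactivations satisfy
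\begin{equation}\label{eq:hT0}
|h^{(T_0)}|\le O(\log k).
\end{equation}

Put $A'=2\log k/(C+\beta)$ and $\epsilon_2=(C-\beta)/(C+\beta)$. Let $I=\{i:t_i\le t\}$, and define
\[
V'=\sum_{i\in I}(Q_i-A'\Lambda_i+A'^2)\ge0 .
\]
It jumps by $\tO(1)$ when a class enters $I$. For a sample, let $J$ be the set of classes in $I\setminus\{y\}$ with a feature present. Then $|J|=O(s)$, and $F_j\le1$ for $j\notin J\cup\{y\}$. Apart from the jumps, Claim~\ref{cl:fun}(c) and \eqref{eq:lin} give $\dot V'+\E[\I_{y\in I}\,\ell]\le\E\Delta$, where
\[
\Delta=\I_{y\in I}\,\ell\,(F_y+2-A'C)+\sum_{j\in J}\pr_j(A'\beta+1-F_j).
\]
We bound $\Delta$ using $e^{-x}[x-x_0]^+\le e^{-x_0}$. If $y\notin I$, then $\pr_j\le e^{F_j}/k$ gives $\Delta\le\tO(e^{A'\beta}/k)=\tO(k^{-\epsilon_2})$. If $y\in I$, then $\pr_j\le e^{F_j-F_y}$ gives
\begin{align*}
\Delta&=\sum_{j\in J}\pr_j\big(F_y-F_j+3-A'(C-\beta)\big)+\sum_{j\notin J\cup\{y\}}\pr_j(F_y+2-A'C)\\
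&\le\tO\big(e^{-A'(C-\beta)}+ke^{-A'C}\big)=\tO(k^{-\epsilon_2}).
\end{align*}
So the part of $\sum_iR_i$ accumulated before $T_0$ is $\tO(k^{2-\epsilon_2})$.

\medskip\noindent\textbf{Consider $t>T_0$.}
Suppose that $\Lambda_i\ge\theta$ for all $i$ at all steps from $T_0$ to $t$. Let $R'=\int\E\ell$ over this interval, and let $W$ be the vector of all weights. Summing \eqref{eq:lin} and using Cauchy--Schwarz,
\[
(C-\beta)R'\le\sum_i(\Lambda_i^{(t)}-\Lambda_i^{(T_0)})\le\sqrt k\,\|W^{(t)}-W^{(T_0)}\| .
\]
The derivative of $\frac12\|W-W^{(T_0)}\|^2$ is $\E\sum_ie_i\sum_{r,p}\phi'(h)(h-h^{(T_0)})$. By \eqref{eq:hT0}, the inner sum is $F_i\pm\tO(1)$. Claim~\ref{cl:ent} therefore gives $\|W^{(t)}-W^{(T_0)}\|^2\le\tO(R'+1)$. Combining the two bounds yields $R'\le\tO(k)$.

It remains to extend the hypothesis by one step. At $T_0$ we had $|c|\le1$ and $R_{i,v'}\le\tO(1)$. Since $R'\le\tO(k)$, only $\tO(k)$ samples now have an own coefficient above $2$. Since each sample contains $O(s)$ features, only $\tO(1)$ pairs are heavy. Suppose $\theta\le\Lambda_i\le2\theta$. By $(*)$ and Fact~\ref{fact}(c), all but $\tO(k+N/k^2)$ of the samples containing a feature of class $i$ have $F_i\le1$. Then \eqref{eq:push} gives
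\[
\dot\Lambda_i\ge\Omega(1/k)-\tO(k/N+k^{-2})>0,
\]
because $N\ge\lambda k^2$. So no $\Lambda_i$ falls below $\theta$, and the induction continues to step $T$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:low}}
By Claims~\ref{cl:lot}, \ref{cl:few} and~\ref{cl:mild}, all but $o(k)$ classes are separated and satisfy $R_i\le k/\sqrt\lambda$. Claim~\ref{cl:lot} then proves part (a).

For part (b), fix $t\le T$ and draw a sample from $\calD_s$. With probability $1-1/L-o(1)$, its label $y$ is one of these classes and its strong feature is not $v_y^*$. Then $v_y^*$ has strength $O(\rho)$, and all other correlations of the kernels of class $y$ are at most $\tO(\sigma_0)$. By Claim~\ref{cl:rep}, with high probability,
\[
F_y\le\tO(\rho\Phi_y+\sigma_0).
\]

If $\Phi_y\le\rho^{-1/2}$, then $F_y\le k^{-\Omega(1)}$, and so $\pr_y\le(1+o(1))/k$.

Now suppose $\Phi_y>\rho^{-1/2}$. For all but $O(k/\log k)$ labels $y$, at least $k/\log k$ other classes $j$ have $\Phi_j\ge\Phi_y$. The sample contains the feature with largest $\Phi_v$ in one of these classes with probability at least $1-(1-s/k)^{k/\log k}=1-o(1)$. That feature has strength $\Omega(\Gamma)$, so $F_j\ge\tOm(\Phi_y)-1\ge F_y+\log k$. Hence $\pr_y\le1/k$, and the sample is misclassified.

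Finally, in case (ii) with $\eta t\ge k^2$, every class has $\Lambda_j\ge\theta$ by Claim~\ref{cl:mild}. With probability $1-o(1)$, the sample contains a noisy feature $v$ with $\Lambda_v\ge\theta$. The output for its class is at least $\phi(\Omega(\Gamma\theta))=\tOm(1)$. This exceeds $k^{-\Omega(1)}$, so the sample is also misclassified when $\Phi_y\le\rho^{-1/2}$. \qed

\end{document}
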